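\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\al}{\alpha}
\newcommand{\bb}{\beta}
\newcommand{\g}{\gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\rk}{\operatorname{rk}}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Percolation of excursion sets for linear random fields\\ with infinite variance\thanks{\textit{MSC 2020 subject classifications.} Primary 60G60, 60K35; secondary 60G52.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear random fields on $\ZZ^2$ whose filter is of order $(1+j_1)^{-\bb_1}(1+j_2)^{-\bb_2}$ and whose innovations have tails of order $t^{-\al}$, where $0<\al<2$ and $\bb_i>1/\al$. The line $1/\bb_1+1/\bb_2=\al$ is known to appear in the asymptotics of their spectral covariance. We show that it is a percolation threshold. If $1/\bb_1+1/\bb_2\le\al$, equality included, the set $\{|X_k|>u\}$ has no infinite component for large $u$. If $1/\bb_1+1/\bb_2>\al$, it has one at every level in two situations: for positive filters and innovations with a light left tail, and, whatever the skewness of the innovations, for almost every small random perturbation of the filter. We find the density of the infinite component as $u\to\infty$, up to constant factors in the first situation and on the logarithmic scale in the second.
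\end{abstract}

\section{Introduction}

This paper starts from a result of Damarackas and Paulauskas \cite{DP} on the linear random fields
\begin{equation}\label{field}
X_k=\sum_{j\in\ZZ_+^2}c_j\e_{k-j},\quad k\in\ZZ^2,\qquad c_j=w_j(1+j_1)^{-\bb_1}(1+j_2)^{-\bb_2}.
\end{equation}
Here $0<\al<2$, $\bb_1,\bb_2>1/\al$, the weights $w_j$ are bounded, and the innovations $\e_k$ are i.i.d.\ with tail index $\al$. In \cite{DP} they are symmetric $\al$-stable ($S\al S$).

The spectral covariance of a bivariate stable vector with spectral measure $\Gamma$ is $\int s_1s_2\,\Gamma({\rm d}s)$, see \cite{Paul}. Let $\rho(n,m)$ denote its value for the vector $(X_{(0,0)},X_{(n,m)})$. In \cite{DP} the asymptotics of $\rho(n,m)$ and of $\rho(n,-m)$, as $n,m\to\infty$, were found. For $\rho(n,m)$ the cases are described by conditions on $\bb_1$ and on $\bb_2$ separately. For $\rho(n,-m)$ there is one boundary which ties the two exponents together, namely
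\begin{equation}\label{line}
\frac1{\bb_1}+\frac1{\bb_2}=\al .
\end{equation}
Since the filter is essentially a product, such a boundary is unexpected. We ask whether it can be seen in a single realization of the field.

The answer concerns the connectivity of the extreme values. An innovation of size $t$ produces large values on a hyperbolic region with a horizontal arm of length about $t^{1/\bb_1}$ and a vertical arm of length about $t^{1/\bb_2}$. A rectangle with these sides contains about $t^{1/\bb_1+1/\bb_2-\al}$ such innovations. One may therefore guess that \eqref{line} decides whether the arms join into an infinite network above every level. We prove that they never do if $1/\bb_1+1/\bb_2\le\al$. We also prove that they do in the opposite case, under either of two assumptions which limit cancellations. In particular, all the fields of \cite{DP} with given exponents cease to percolate at high levels if and only if $1/\bb_1+1/\bb_2\le\al$.

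Percolation of excursion sets goes back to Molchanov and Stepanov \cite{MS}. Broman and Meester \cite{BM} showed that unmarked Poisson shot noise with a radial nonincreasing kernel ceases to percolate at high levels as soon as the field is finite. Planar shot noise with symmetric marks was studied by Lachi\`eze-Rey and Muirhead \cite{LM}.

The results closest to ours are about Boolean models. Gou\'er\'e \cite{Gou} proved that random balls have a subcritical phase if and only if their mean volume is finite. Teixeira and Ungaretti \cite{TU} considered uniformly rotated ellipses of fixed width and heavy-tailed length. Their model percolates at all intensities exactly when the tail index is below $2$, and at the index $2$ there is an interval of intensities for which neither the covered nor the vacant set percolates. General rotation invariant convex grains were studied by Gracar, Korfhage and M\"orters \cite{GKM}. For $\bb_1=\bb_2=\bb$, relation \eqref{line} reads $\al\bb=2$, which corresponds to the threshold of \cite{TU}.

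A linear field differs from a Boolean model in that a high value may be the sum of many moderate terms. This matters most on the line \eqref{line}. There every spatial scale contributes an amount of order one to the local maximum of the field, so the usual device of raising the level a little at each scale leads to a divergent series. We overcome this by revealing the innovations in decreasing order of size and showing that their arms rarely lie in nearby rows or columns. Three tools are borrowed: the quadratic recursion for crossing probabilities from \cite{Gou}, the counting of binary trees of boxes as in \cite{Szn,Rath}, and the construction of an infinite component from nested crossings by single grains as in \cite{TU}. The sharp order of the percolation probability in Theorem \ref{thm2} seems to have no counterpart in these papers.

Section 2 contains the three theorems, and each of the remaining sections proves one of them.

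\section{Percolation of excursion sets}

A \emph{path} in $\ZZ^2$ moves between nearest neighbours, and a \emph{$*$-path} may also move diagonally. Components, $*$-components, circuits and $*$-circuits are defined accordingly. Put
\[
E_u=\{k:|X_k|>u\},\qquad E_u^+=\{k:X_k>u\}.
\]
We say that a random set \emph{percolates} if it has an infinite component a.s. For these sets and their complements the existence of an infinite component, or $*$-component, has probability $0$ or $1$ by ergodicity. Let $\theta(u)$ and $\theta^+(u)$ be the probabilities that the origin lies in an infinite component of $E_u$ and of $E_u^+$, respectively.

We use the following conditions on the field \eqref{field}:
\begin{enumerate}[label=(B\arabic*)]
\item $\sup_j|w_j|<\infty$, $\sup_{t>0}t^\al\PP(|\e_0|>t)<\infty$, and $\EE\e_0=0$ if $\min(\bb_1,\bb_2)\le1$;
\item $\inf_jw_j>0$, $\liminf_{t\to\infty}t^\al\PP(\e_0>t)>0$, and the negative part of $\e_0$ has moments of all orders;
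\item $\inf_j|w_j|>0$ and $\liminf_{t\to\infty}t^\al\PP(|\e_0|>t)>0$.
\end{enumerate}
Condition (B1) makes the series \eqref{field} converge; note that $\min(\bb_1,\bb_2)\le1$ forces $\al>1$. The innovations allowed by (B2) include Pareto variables, centered if necessary, and stable variables totally skewed to the right.

If $1/\bb_1+1/\bb_2>\al$, we denote
\[
\zeta=\frac{\al}{\max(\bb_1,\bb_2)\left(1/\bb_1+1/\bb_2-\al\right)} .
\]

\begin{teo}\label{thm1}
Let the field \eqref{field} satisfy (B1). Then the following holds for all sufficiently large $u$.
\begin{enumerate}
\item If $\frac1{\bb_1}+\frac1{\bb_2}<\al$, then a.s.\ $E_u$ has no infinite $*$-component, and its complement percolates.
\item If $\frac1{\bb_1}+\frac1{\bb_2}=\al$, then a.s.\ $E_u$ has no infinite $*$-component.
\end{enumerate}
\end{teo}

\begin{teo}\label{thm2}
Let the field \eqref{field} satisfy (B1) and (B2).
\begin{enumerate}
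\item If $\frac1{\bb_1}+\frac1{\bb_2}>\al$, then for every $u$ the set $E_u^+$ has a.s.\ exactly one infinite component, and its complement has no infinite $*$-component. Moreover, as $u\to\infty$,
\[
\theta^+(u)\asymp\theta(u)\asymp
\begin{cases}
u^{-\zeta},&\bb_1\ne\bb_2,\\
u^{-\zeta}\ln u,&\bb_1=\bb_2.
\end{cases}
\]
\item If $\frac1{\bb_1}+\frac1{\bb_2}=\al$, $\min(\bb_1,\bb_2)>1$ and $\e_0$ is bounded from below, then for every $u$ the complement of $E_u^+$ has a.s.\ no infinite $*$-component. Hence for all large $u$ neither $E_u^+$ nor its complement percolates.
\end{enumerate}
\end{teo}

When both tails are heavy, an arm produced by a positive innovation can be cancelled by a negative one. A slight perturbation of the filter prevents such cancellations from cutting the arm.

\begin{teo}\label{thm3}
Let the field \eqref{field} satisfy (B1) and (B3), and let $\frac1{\bb_1}+\frac1{\bb_2}>\al$. Take $0<\eta\le1/2$ and i.i.d.\ variables $\xi_j$, uniform on $[-1,1]$ and independent of the innovations. For almost every $(\xi_j)$, the field with the filter
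\begin{equation}\label{pert}
\tilde c_j=c_j\left(1+\frac{\eta\,\xi_j}{\ln(3+j_1+j_2)}\right)
\end{equation}
has the following properties. For every $u$ the set $E_u$ has a.s.\ exactly one infinite component, its complement has no infinite $*$-component, and $\theta(u)=u^{-\zeta+o(1)}$ as $u\to\infty$.
\end{teo}

Denote by $\mathcal K(\al,\bb_1,\bb_2)$ the class of fields studied in \cite{DP}. Their innovations are $S\al S$. Their weights are nonzero, tend to $1$ as $j_1,j_2\to\infty$, and have a positive limit along each row and each column. These fields satisfy (B1) and (B3), and the perturbation \eqref{pert} preserves the class. Theorems \ref{thm1} and \ref{thm3} therefore give

\begin{cor}
The class $\mathcal K(\al,\bb_1,\bb_2)$ contains a field for which $E_u$ percolates at every level $u$ if and only if $1/\bb_1+1/\bb_2>\al$.
\end{cor}

\begin{rem}
For $S\al S$ innovations, $1/\bb_1+1/\bb_2>\al$ and a prescribed filter, such as $w_j\equiv1$, we prove only the upper bound for $\theta(u)$ (Proposition \ref{upper}). We do not decide whether $E_u$ percolates at all levels for that particular filter. No perturbation is needed for the square function $\sum_jc_j^2\e_{k-j}^2$ of a field from $\mathcal K(\al,\bb_1,\bb_2)$. It is a linear field with nonnegative innovations and exponents $\al/2,2\bb_1,2\bb_2$, so Theorems \ref{thm1} and \ref{thm2} apply to it with the same line \eqref{line}.
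\end{rem}

\begin{rem}
If $\bb_1,\bb_2>1$ and \eqref{line} fails, the two regimes can be read from the spectral covariance of a field in $\mathcal K(\al,\bb_1,\bb_2)$. If $1/\bb_1+1/\bb_2>\al$, then $\rho(n,-m)/\rho(n,m)$ has a finite positive limit, by Theorems 1(2) and 2(1) of \cite{DP}. If $1/\bb_1+1/\bb_2<\al$, the ratio tends to infinity along the curve $n^{\bb_1}\sim m^{\bb_2}\sim t$. Indeed, by \cite{DP}, on this curve $\rho(n,-m)\asymp t^{-\al}$ and $\rho(n,m)=t^{-e_1-e_2+o(1)}$ for a positive filter, where $e_i=\min(1,\al-1/\bb_i)$ and $e_1+e_2>\al$. For a filter with some negative coefficients we still have $|\rho(n,m)|=o(\rho(n,-m))$, and the claim is to be understood in this sense.
\end{rem}

\section{Proof of Theorem \ref{thm1}}

\subsection{Notation and auxiliary estimates}

This subsection uses only (B1) and serves all three proofs. By $C$ we denote positive constants which may depend on the field and may change from line to line. We use three standard facts about $\ZZ^2$, see \cite[Chapter 2]{Kes}:
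\begin{itemize}
\item a $*$-path from the inside of a circuit to its outside meets the circuit;
\item the outer boundary of a finite connected set contains a $*$-circuit surrounding this set;
\item in a rectangle, either a given set contains a path joining two given opposite sides, or its complement contains a $*$-path joining the other two.
\end{itemize}

By symmetry we assume $\bb_1\le\bb_2$, and we put
\[
b=\bb_2,\qquad \kappa=\frac{\bb_2}{\bb_1}\ge1,\qquad \g=\al b>\kappa,\qquad
\Delta=1+\kappa-\g=b\left(\frac1{\bb_1}+\frac1{\bb_2}-\al\right).
\]
Thus \eqref{line} means $\Delta=0$, and $\zeta=\al/\Delta$. For $x\in\ZZ^2$ let
\[
\|x\|=\max\left(|x_1|^{1/\kappa},|x_2|\right),\qquad h(x)=(1+|x_1|)^{1/\kappa}(1+|x_2|)\ge\max(1,\|x\|).
\]
Then $\|x-y\|$ is a metric in which a step of a $*$-path has length $1$. Its closed balls $B(x,r)$ are rectangles with at most $9r^{1+\kappa}$ sites, for $r\ge1$.

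We set $c_j=0$ outside $\ZZ_+^2$. Moving a constant factor into the innovations, we assume that $|c_j|\le h(j)^{-b}$. If $\al>1$, we also assume that $\EE\e_0=0$. This loses nothing: otherwise the filter is summable by (B1), and centering only shifts the field by a constant.

Fix $q\in(1/\bb_1,\al)$, with $q>1$ if $\al>1$, and fix $0<\nu<bq-\kappa$. Then $\EE|\e_0|^q<\infty$ and $\sum_jh(j)^{\nu-bq}<\infty$, so that
\begin{equation}\label{tail}
\sum_{h(j)>r}|c_j|^q\le Cr^{-\nu},\qquad r>0 .
\end{equation}
All subseries of \eqref{field} converge a.s.\ and unconditionally in $L^q$. For every $\tau>0$, a.s.\ only finitely many terms exceed $\tau$ in modulus.

\begin{lem}\label{trunc}
For $J\subset\ZZ^2$ and $\tau>0$ put
\[
Z=\sum_{j\in J}c_j\e_{k-j}\mathbf 1\{|c_j\e_{k-j}|\le\tau\},\qquad \sigma=\tau^{-q}\sum_{j\in J}|c_j|^q .
\]
Then, for all $y>0$ and $N>0$,
\[
\PP(|Z|>y\tau)\le2e^{-y+C\sigma},\qquad \PP(|Z|>N\tau)\le C_N\sigma^N .
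\]
\end{lem}

\begin{proof}
Let $Y$ be the $j$-th term of $Z/\tau$. Both $\EE Y^2$ and $|\EE Y|$ are at most $\EE|c_j\e_0/\tau|^q$. For the mean this follows from $|Y|\le|Y|^q$ if $q<1$, and from $\EE\e_0=0$ if $q>1$. Since $|Y|\le1$, we have $e^{\pm tY}\le1\pm tY+e^tY^2$ for $t\ge1$. Hence
\[
\PP(|Z|>y\tau)\le2\exp(-ty+Ce^t\sigma).
\]
For the first bound take $t=1$. The second is trivial if $\sigma=0$ or $\sigma>1/e$, and otherwise we take $e^t=1/\sigma$.
\end{proof}

For $R\ge1$ put $\ell(R)=1$ if $\kappa>1$, and $\ell(R)=1+\ln R$ if $\kappa=1$. Let $H_R=\{x:h(x)<R\}\subset B(0,R)$. Summing over rows we get
\begin{equation}\label{area}
|H_R|\asymp R^\kappa\ell(R),\qquad R\ge2 .
\end{equation}

\begin{lem}\label{vol}
Let $h_r(x)=\min_{k\in B(0,r)}h(k-x)$. For $1\le r\le R$,
\[
\sum_{x\in\ZZ^2}\max(R,h_r(x))^{-\g}\le CR^{\Delta}\,\frac rR\,\ell(R/r).
\]
\end{lem}

\begin{proof}
We have $\{h_r<R\}=H_R+B(0,r)$. The rows and columns of $H_R$ are centered intervals. We extend first the rows and then the columns, and obtain
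\[
|\{h_r<R\}|\le|H_R|+C(r^\kappa R+rR^\kappa)\le CrR^\kappa\ell(R/r).
\]
The sum in the lemma is at most $\sum_{i\ge0}|\{h_r<2^{i+1}R\}|\,(2^iR)^{-\g}$. It remains to use $\g>\kappa$.
\end{proof}

\begin{lem}\label{far}
Let $r\ge1$, $J\subset\{j:h(j)>r/100\}$ and $Y_k=\sum_{j\in J}c_j\e_{k-j}$. Then
\[
\PP\Big(\max_{k\in B(0,5r)}|Y_k|>y\Big)\le Cr^\Delta y^{-\al}\qquad\text{for }y\ge r^{-\nu/(2q)} .
\]
\end{lem}

\begin{proof}
Fix $N$ with $qN\ge\al$ and $\nu N\ge2\g$, and put $\tau=y/N$. By Lemma \ref{vol}, the probability that some term of some $Y_k$, $k\in B(0,5r)$, exceeds $\tau$ in modulus is at most
\[
C\tau^{-\al}\sum_x\max(r/100,h_{5r}(x))^{-\g}\le Cr^\Delta y^{-\al}.
\]
Outside this event all these $Y_k$ equal their truncated versions. By Lemma \ref{trunc} and \eqref{tail}, one of the latter exceeds $y$ in modulus with probability at most
\[
Cr^{1+\kappa}(y^{-q}r^{-\nu})^N\le Cy^{-\al}r^{1+\kappa-\nu N/2}\le Cr^\Delta y^{-\al}.\qedhere
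\]
\end{proof}

Put $r_s=100^s$. A \emph{cell of scale $s\ge0$} is a pair $v=(s,z)$ with $z\in\lceil r_s^\kappa\rceil\ZZ\times r_s\ZZ$. Every site is within distance $r_s$ of the center $z$ of such a cell. We write $B_a(v)=B(z,ar_s)$. A set \emph{crosses} $v$ if it contains a $*$-path from $B_1(v)$ to the complement of $B_3(v)$. Such a path can be chosen inside $B_4(v)$.

An ordered pair of cells $v'=(s-1,z')$, $v''=(s-1,z'')$ is \emph{admissible} for $v$ if $z',z''\in B_3(v)$ and $\|z'-z''\|>20r_{s-1}$. The number of admissible pairs is bounded by a constant $M=M(\kappa)$. For an admissible pair,
\begin{equation}\label{nest}
B_{10}(v')\cap B_{10}(v'')=\emptyset,\qquad B_a(v')\cup B_a(v'')\subset B_a(v)\quad\text{for }a\ge4 .
\end{equation}

\emph{A set which crosses a cell $v=(s,z)$, $s\ge1$, crosses both cells of some admissible pair.} Indeed, the crossing path contains sites $k'$, $k''$ whose distances from $z$ differ by at most $1$ from $1.5r_s$ and $2.5r_s$. Choose centers $z'$, $z''$ within $r_{s-1}$ of these sites. They lie in $B_3(v)$ and $\|z'-z''\|\ge96r_{s-1}$, so the path crosses both cells.

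\begin{lem}\label{rec}
Let $a\in\mathbb R$, and let $p_s=pr_s^a$ satisfy $0<p_s\le100^a/(4M)$ for $0\le s\le n$. For each cell $v$ let $F(v)$ be an event determined by the innovations in $B_{10}(v)$. Suppose that $\PP(F(v))\le p_0$ at scale $0$. Suppose that at scale $s\ge1$, outside an event of probability at most $p_s$, the event $F(v)$ implies $F(v')\cap F(v'')$ for some admissible pair. Then $\PP(F(v))\le2p_s$ at every scale $s\le n$.
\end{lem}

\begin{proof}
By \eqref{nest} and induction, $\PP(F(v))\le p_s+4Mp_{s-1}^2=p_s(1+4M100^{-a}p_{s-1})\le2p_s$.
\end{proof}

Finally, we denote
\[
J_0=\{j:\|j\|\le1\},\qquad J_s=\{j:r_{s-1}<\|j\|\le r_s\}\ \ (s\ge1),\qquad X^{(n)}_k=\sum_{\|j\|\le r_n}c_j\e_{k-j}\ \ (n\ge0),
\]
and $X^{(-1)}=0$.

\subsection{The case $1/\bb_1+1/\bb_2<\al$}

Choose $0<\delta\le\nu/(2q)$ such that $a:=\Delta+\al\delta<0$. For $A\ge1$ put $u_s=A\sum_{t=0}^sr_t^{-\delta}$. For a cell $v$ of scale $s$ let $F(v)$ be the event that $\{|X^{(s)}|>u_s\}$ crosses $v$. By Lemma \ref{far},
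\[
\PP\Big(\max_{k\in B_5(v)}|X_k^{(s)}-X_k^{(s-1)}|>Ar_s^{-\delta}\Big)\le CA^{-\al}r_s^a .
\]
Outside this event, $F(v)$ is impossible if $s=0$, and it implies that $\{|X^{(s-1)}|>u_{s-1}\}$ crosses $v$ if $s\ge1$. Thus for large $A$ Lemma \ref{rec} gives $\PP(F(v))\le Cr_s^a$ for all $s$. We apply Lemma \ref{far} once more, to $X-X^{(s)}$, and find that for $u\ge1+\sup_su_s$
\[
\PP(E_u\text{ crosses }v)\le Cr_s^a .
\]

The number of cells of scale $s$ centered in $B(0,2r_{s+2})$ is bounded. By the Borel--Cantelli lemma, a.s.\ for all large $s$ none of them is crossed by $E_u$. In particular, $E_u$ has no infinite $*$-component.

Consider a $*$-circuit around the origin whose farthest site $k$ satisfies $r_{s+1}<\|k\|\le r_{s+2}$. It meets both axes, so it contains a site at distance at least $\|k\|$ from $k$. It therefore crosses one of the cells just mentioned. Hence a.s.\ all $*$-circuits of $E_u$ around the origin lie in some ball $B$. Suppose that all components of the complement of $E_u$ were finite. Then $B$, together with the components which meet it or are adjacent to it, would be a finite connected set with outer boundary in $E_u$. This would give a $*$-circuit of $E_u$ around $B$, a contradiction.

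\subsection{The case $1/\bb_1+1/\bb_2=\al$}

Now $\g=1+\kappa$. We will find a level $u_1$ such that
\begin{equation}\label{goal}
\PP\big(\{|X^{(n)}|>u_1\}\text{ crosses }(n,0)\big)\le\tfrac14\qquad\text{for all }n .
\end{equation}
This is enough. By Lemma \ref{far} there is $u_2$, independent of $n$, such that $|X-X^{(n)}|\le u_2$ on $B(0,5r_n)$ with probability at least $3/4$. So $E_{u_1+u_2}$ crosses $(n,0)$ with probability at most $1/2$. An infinite $*$-component crosses $(n,0)$ for all large $n$. Its existence therefore has probability at most $1/2$, and hence $0$.

\medskip
\emph{Step 1: bad cells.} Fix $\delta\in(0,1)$ so small that $\delta bq\le\nu$ and that $\chi:=\delta\g$ satisfies $(2\kappa+1)\chi\le1/4$. Fix $p\in(0,1)$ so small that
\begin{equation}\label{pchoice}
\sum_{m\ge1}(4M)^{m-1}2^{m+1}p^{m/2}\le\tfrac14 .
\end{equation}
Two further constants, $A\ge1$ and $s_0$, will be chosen independently of $n$. In Steps 1--3 the constants $C$ do not depend on $n$, $A$ or $s_0$.

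Put $\tau_s=r_s^{-\delta b}$ and
\[
Z_s(k)=\sum_{j\in J_s}c_j\e_{k-j}\mathbf 1\{|c_j\e_{k-j}|\le\tau_s\}.
\]
The \emph{rank} $\rk(x)$ of a site $x$ is the largest $s\in\{0,\dots,n\}$ with $|\e_x|>(r_s^{1-\delta}/100)^b$. We put $\rk(x)=-1$ if there is no such $s$. For $0\le s\le n$ we have
\begin{equation}\label{pis}
\pi_s:=\PP(\rk(x)\ge s)\le Cr_s^{\chi-\g}.
\end{equation}
Since $h>r_s/100$ on $J_s$, we also have
\begin{equation}\label{rank}
j\in J_s\ \text{ and }\ |c_j\e_{k-j}|>\tau_s\quad\Longrightarrow\quad\rk(k-j)\ge s .
\end{equation}
For a cell $v$ of scale $s$ let $S(v)$ be the set of sites of rank $s$ in $B_{10}(v)$.

A \emph{chain} is a sequence of cells $v_n=(n,0),v_{n-1},\dots,v_s$ in which each cell belongs to an admissible pair for the preceding one. Its last cell $v=v_s$ is called \emph{bad} if it has at least one of the following properties, and \emph{good} otherwise:
\begin{enumerate}[label=(\alph*)]
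\item $\max_{k\in B_5(v)}|Z_s(k)|>A(s+1)\tau_s$, or $\max_{x\in B_{10}(v)}|\e_x|>Ar_s^b$;
\item $|S(v)|>Ar_s^\chi$;
\item $s\ge s_0$, and there are distinct sites $x\in S(v)$ and $x'\in\bigcup_{t\ge s}S(v_t)$ such that $|x_l-x'_l|\le r_s^{1/2}$ for $l=1$ or $l=2$.
\end{enumerate}
Properties (a) and (b) depend only on the innovations in $B_{10}(v)$. For $Z_s$ the quantity $\sigma$ of Lemma \ref{trunc} is bounded, by \eqref{tail} and the choice of $\delta$. Using this lemma, \eqref{pis} and Markov's inequality, we get
\[
\PP(v\text{ has (a) or (b)})\le Cr_s^\g e^{-A(s+1)}+CA^{-\al}+CA^{-1}.
\]
We fix $A$ so large that this is at most $p$ for all $s$.

\medskip
\emph{Step 2: a counting bound.} Suppose that no cell of a chain $v_n,\dots,v_s$ has (b) or (c). Then for $l=1,2$ and every interval $I$ of length $L\ge1$,
\begin{equation}\label{count}
\Big|\Big\{x\in\bigcup_{t\ge s}S(v_t):x_l\in I\Big\}\Big|\le CA\max(r_{s_0},L^2)^\chi .
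\end{equation}
Indeed, the ranks $t$ with $r_t\ge\max(r_{s_0},L^2)$ together contribute at most one site, because two such sites, of ranks $t\le t'$, would give property (c) to $v_t$. Each remaining rank contributes at most $Ar_t^\chi$ sites, and these bounds form a geometric progression.

\medskip
\emph{Step 3: the probability of (c).} For $-1\le s\le n$ let $\mathcal G_s$ be the $\sigma$-field generated by the variables $\max(\rk(x),s)$, $x\in\ZZ^2$. These $\sigma$-fields increase as $s$ decreases. Given $\mathcal G_s$, $s\ge0$, the events $\{\rk(x)=s\}$ are independent. Each has conditional probability $0$ or $(\pi_s-\pi_{s+1})/(1-\pi_{s+1})\le\pi_s$, where $\pi_{n+1}=0$.

For a fixed chain ending in $v=v_s$, let $\mathcal C(v)$ be the event that $v$ has (c) while the earlier cells have neither (b) nor (c). This event belongs to $\mathcal G_{s-1}$. The condition on the earlier cells belongs to $\mathcal G_s$. Given $\mathcal G_s$, the event $\mathcal C(v)$ depends only on which sites of $B_{10}(v)$ have rank $s$.

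Let $s\ge s_0$ and suppose that the condition on the earlier cells holds. A site $x'$ of rank greater than $s$ can take part in (c) through the coordinate $l$ only if $x'_l$ lies in a fixed interval of length $Cr_s^\kappa$. By \eqref{count} there are at most $CAr_s^{2\kappa\chi}$ such sites. For any given $x'$, at most $Cr_s^{\kappa+1/2}=Cr_s^{\g-1/2}$ sites $x\in B_{10}(v)$ satisfy the inequality in (c). Counting separately the pairs with $\rk(x')>s$ and with $\rk(x')=s$, we obtain
\[
\PP(\mathcal C(v)\mid\mathcal G_s)\le CAr_s^{2\kappa\chi}r_s^{\g-1/2}\pi_s+Cr_s^{\g}r_s^{\g-1/2}\pi_s^2\le CAr_s^{-1/4}.
\]
We fix $s_0$ so large that this is at most $p$ for $s\ge s_0$. For $s<s_0$ the event $\mathcal C(v)$ is empty.

\medskip
\emph{Step 4: the field is bounded at the end of a good chain.} Suppose that all cells of a chain $v_n,\dots,v_0$ are good, and let $k\in B_1(v_0)$. By \eqref{nest}, $k\in B_5(v_s)$ for every $s$. Hence
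\[
\sum_{s\le n}|Z_s(k)|\le A\sum_{s\ge0}(s+1)\tau_s<\infty .
\]
It remains to bound the terms of $X_k^{(n)}$ removed by the truncations. Consider such a term, with $j\in J_s$, and put $x=k-j$. Then $x\in B_{10}(v_t)$ for all $t\ge s$, so $x\in\bigcup_tS(v_t)$ by \eqref{rank}. Since $v_s$ does not have (a),
\[
|c_j\e_x|\le A\left(\frac{r_s}{h(j)}\right)^b\le CA\left(\frac{\max(1,\|j\|)}{h(j)}\right)^b\le CA\big(1+\min(|j_1|,|j_2|)\big)^{-\bb_1}.
\]
By \eqref{count}, at most $CAr_{s_0}^\chi2^{2i\chi}$ of these terms have $2^i\le1+\min(|j_1|,|j_2|)<2^{i+1}$. As $2\chi<1/2<\bb_1$, we can sum over $i\ge0$. Thus $|X_k^{(n)}|\le u_1$, with a constant $u_1$ that does not depend on $n$.

\medskip
\emph{Step 5: trees.} Suppose that $\{|X^{(n)}|>u_1\}$ crosses $(n,0)$. We grow a tree of crossed cells from the root $(n,0)$; each cell is good or bad with respect to the chain of its ancestors. A bad cell becomes a leaf. A good cell has positive scale, by Step 4, and receives an admissible pair of crossed cells as children. We obtain a binary tree whose leaves are bad and whose other vertices are good. There are at most $(4M)^{m-1}$ possible trees with $m$ leaves. By \eqref{nest}, the sets $B_{10}(v)$ of different leaves are disjoint.

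Fix a possible tree with $m$ leaves. If its leaves are bad and its other vertices are good, then there is a set $\mathcal D$ of at least $m/2$ leaves such that either every $v\in\mathcal D$ has (a) or (b), or $\mathcal C(v)$ occurs for every $v\in\mathcal D$. For a fixed $\mathcal D$, the first alternative has probability at most $p^{|\mathcal D|}$ by independence.

The same bound holds for the second alternative. Given $\mathcal G_s$, the events $\mathcal C(v)$ with $v\in\mathcal D$ of scale $s$ are independent and have probabilities at most $p$, while those of larger scales are $\mathcal G_s$-measurable. We condition successively on $\mathcal G_0,\mathcal G_1,\dots,\mathcal G_n$.

Summing over $\mathcal D$, over the trees and over $m$, we get at most the sum in \eqref{pchoice}. This proves \eqref{goal} and Theorem \ref{thm1}. \qed

\section{Proof of Theorem \ref{thm2}}

\subsection{The case $1/\bb_1+1/\bb_2>\al$: the upper bound}

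\begin{prop}\label{upper}
If (B1) holds and $\Delta>0$, then $\theta(u)\le Cu^{-\zeta}\ell(u)$ for large $u$.
\end{prop}

\begin{proof}
Put $p_s=u^{-\al}r_s^\Delta$. Let $n$ be the largest integer with $p_n\le\epsilon$, where $\epsilon>0$ is a small constant chosen below. Then $r_n\asymp u^\zeta$. Fix $N$ with $qN\ge(2+\kappa)\zeta$, and attach to each site $x$ the \emph{grain}
\[
K_x=x+H_{R_x}\subset B(x,R_x),\qquad R_x=(N|\e_x|/u)^{1/b}.
\]
We have $\PP(R_x>r)\le Cu^{-\al}r^{-\g}$ for $r>0$. If a site $k$ lies in no grain, then all terms of $X_k$ are at most $u/N$ in modulus. By Lemma \ref{trunc}, the grains therefore cover $E_u\cap B(0,4r_n)$ outside an event of probability at most
\begin{equation}\label{exc}
Cr_n^{1+\kappa}u^{-qN}\le C/r_n .
\end{equation}

\emph{Small grains.} For a cell $v$ of scale $s$ let $F(v)$ be the event that the union of the grains with $R_x\le r_s/100$ crosses $v$. At scale $0$ this union is empty. For $s\ge1$, with probability at least $1-Cp_s$ all $x\in B_5(v)$ have $R_x\le r_{s-1}/100$. So, if $\epsilon$ is small enough, Lemma \ref{rec} gives
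\begin{equation}\label{small}
\PP(F_s)\le Cp_s,\qquad 1\le s\le n,\qquad\text{where }F_s=F((s,0)).
\end{equation}
A crossing of $(s,0)$ can be chosen inside $\{r_s-1<\|k\|\le3r_s+1\}$. Hence $F_s$ depends only on the grains with $R_x\le r_{s-1}$ and $x\in U_s:=\{r_s/2<\|x\|\le4r_s\}$. The sets $U_s$ are disjoint.

\emph{Large grains.} We say that $x$ \emph{spans} a scale $s\in\{1,\dots,n\}$ if $R_x>r_{s-1}$ and $K_x$ meets $B(0,4r_s)$. The scales spanned by $x$ form an interval. By Lemma \ref{vol}, for $s\le t$,
\begin{equation}\label{large}
\sum_x\PP(x\text{ spans }s\text{ and }t)=\sum_x\PP\big(R_x>\max(r_{t-1},h_{4r_s}(x))\big)\le Cp_t\,\frac{r_s}{r_t}\,\ell(r_t/r_s).
\end{equation}
A site $x\in U_s$ with $R_x\le r_{s-1}$ spans no scale. Indeed, such a scale $t$ would be smaller than $s$, and then $\|x\|\le4r_t+R_x\le5r_{s-1}<r_s/2$. So the grains of spanning sites are never needed for the events $F_s$.

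\emph{Decomposition into blocks.} Suppose that the origin lies in an infinite component of $E_u$ and that the grains cover $E_u\cap B(0,4r_n)$. Then for each $s\in\{1,\dots,n\}$ either $s$ is spanned or $F_s$ occurs. Put $t_0=0$, and given $t_{i-1}<n$ consider $s=t_{i-1}+1$. If $s$ is spanned, choose a site $x^i$ spanning it, and let $t_i$ be the largest scale spanned by $x^i$. Otherwise put $t_i=s$. This splits $\{1,\dots,n\}$ into blocks of two types, and the chosen sites are distinct.

Fix the blocks, their types and the distinct sites $x^i$. For a block of the first type consider the event that $x^i$ spans it. For a block $\{s\}$ of the second type consider the event that $F_s$ occurs after the grains of all the chosen sites are removed. These events are independent. We sum over the sites and the types, and use \eqref{exc}, \eqref{small} and \eqref{large}:
\[
\theta(u)\le\frac C{r_n}+\sum_{m\ge1}\ \sum_{0=t_0<\dots<t_m=n}\ \prod_{i=1}^mCp_{t_i}\frac{r_{t_{i-1}}}{r_{t_i}}\,\ell\Big(\frac{r_{t_i}}{r_{t_{i-1}}}\Big).
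\]
The ratios multiply to $1/r_n$. Also $\ell(r_{t_1})\le\ell(r_n)$ and $\ell(r_{t_{i+1}}/r_{t_i})\le\ell(r_{n-t_i})$. Therefore
\[
\theta(u)\le\frac C{r_n}+\frac{\ell(r_n)}{r_n}\prod_{t=1}^n\big(1+Cp_t\,\ell(r_{n-t})\big).
\]
Since $p_t\le\epsilon r_{n-t}^{-\Delta}$, the product is bounded uniformly in $u$.
\end{proof}

\subsection{The case $1/\bb_1+1/\bb_2>\al$: the infinite component}\label{grids}

We begin with a construction which will also serve for Theorem \ref{thm3}. Fix integers $m\ge1$ and $r\ge2m$. The four sets
\begin{align*}
D_1^\pm(r)&=\{x:\ -(6r)^\kappa\le x_1<-(5r)^\kappa,\ \ r<\pm x_2\le2r\},\\
D_2^\pm(r)&=\{x:\ r^\kappa<\pm x_1\le(2r)^\kappa,\ \ -6r\le x_2<-5r\}
\end{align*}
are disjoint and lie in $\{5r<\|x\|\le6r\}$. Each has at least $r^{1+\kappa}/C$ sites. To $x\in D_1^\pm(r)$ we attach the horizontal \emph{strip} $\{k\in B(0,5r):0\le k_2-x_2<m\}$, and to $x\in D_2^\pm(r)$ the vertical strip $\{k\in B(0,5r):0\le k_1-x_1<m\}$. For $k$ in the strip of $x$,
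\begin{equation}\label{strip}
k-x\in\ZZ_+^2,\qquad h(k-x)\le18mr .
\end{equation}
An \emph{$r$-grid} is the union of four paths, one for each of the four sets. Each path runs inside the strip of some site of its set and joins the two short sides of that strip.

The horizontal strips lie in $\{r/2<|k_2|\le2.5r\}$ and the vertical ones in $\{r^\kappa/2<|k_1|\le(2.5r)^\kappa\}$. Hence an $r$-grid is connected and contains a circuit around $B(0,r/2)$. Moreover, its horizontal paths meet the vertical paths of any $2r$-grid. This gives the following fact.
\begin{itemize}
\item[(G)] If a set contains a $2^ir$-grid for every $i\ge0$, then these grids lie in one infinite component. The set has no other infinite component, and its complement has no infinite $*$-component.
\end{itemize}

Now assume (B2), and put $X_k^*=\sup_{j\in\ZZ_+^2}c_j\e_{k-j}$. We claim that for every $N$
\begin{equation}\label{cancel}
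\PP(X_k<X_k^*-y)\le C_Ny^{-N},\qquad y\ge1 .
\end{equation}
Take $N'\ge\max(2,N,N/q)$ and $\tau=y/(N'+1)$. The probability that some term of $X_k$ is less than $-\tau$ is at most $C\tau^{-N'}\sum_jc_j^{N'}$. If there is no such term, then $X_k\ge Z+X_k^*-\tau$, where $Z$ is the sum truncated at $\tau$. By Lemma \ref{trunc}, $\PP(|Z|>N'\tau)\le C\tau^{-qN'}$. This proves \eqref{cancel}.

Take $m=1$ and put $w_*=\inf_jw_j$. For $y\ge1$ let $W(r,y)$ be the event that
\begin{enumerate}[label=(\roman*)]
\item each of the sets $D_l^\pm(r)$ contains a site $x$ with $\e_x>2y(18r)^b/w_*$, and
\item $X_k\ge X_k^*-y$ for all $k\in B(0,24r)$.
\end{enumerate}
By (B2) and \eqref{cancel},
\begin{equation}\label{W}
1-\PP(W(r,y))\le4\exp(-y^{-\al}r^\Delta/C)+C_Nr^{1+\kappa}y^{-N}.
\end{equation}
On $W(r,y)$, for each site $x$ in (i), the connected set $x+\{j\in\ZZ_+^2:h(j)\le18r\}$ lies in $E_y^+\cap B(0,24r)$. By \eqref{strip} it contains the strip of $x$. So $E_y^+$ contains an $r$-grid. By \eqref{area}, the component of this grid has at least $r^\kappa\ell(r)/C$ sites in $B(0,24r)$.

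Let $u\ge1$, $A\ge2$ and $R=\lceil Au^\zeta\rceil$. Consider the events
\[
W_i=W\big(2^iR,\ 2^{i/(2\zeta)}u\big),\qquad i\ge0 .
\]
Taking $N>2\zeta(1+\kappa)$ in \eqref{W}, we get
\[
\sum_{i\ge0}(1-\PP(W_i))\le4\sum_{i\ge0}\exp\big(-A^\Delta2^{i\Delta/2}/C\big)+CR^{1+\kappa}u^{-N}<\infty .
\]
So a.s.\ $W_i$ occurs for all large $i$. The corresponding grids lie in $E_{u'}^+$ for every $u'\le u$, and (G) proves the first assertion of the theorem.

Next, fix $A$ so large that the first term on the right is at most $1/4$. For large $u$ so is the second. Then with probability at least $1/2$ all the $W_i$ occur, and the infinite component of $E_u^+$ has at least $R^\kappa\ell(R)/C$ sites in $B(0,24R)$. By stationarity, the mean number of such sites is $|B(0,24R)|\,\theta^+(u)$. Hence
\[
\theta(u)\ge\theta^+(u)\ge\frac{\ell(R)}{CR}\ge\frac{u^{-\zeta}\ell(u)}{C}.
\]
Together with Proposition \ref{upper}, this proves part 1.

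\subsection{The case $1/\bb_1+1/\bb_2=\al$}

Here the filter is positive and summable, and the innovations are bounded from below. So there is a constant $y_0$ such that $X_k\ge X_k^*-y_0$ for all $k$. Fix $y\ge\max(1,y_0,u)$. Then condition (ii) in the definition of $W(r,y)$ always holds. The events $W(2^i,y)$, $i\ge1$, thus depend on disjoint sets of innovations. Since $\Delta=0$, each has probability at least $(1-\exp(-y^{-\al}/C))^4>0$.

Hence a.s.\ infinitely many of them occur, and every ball is surrounded by a circuit in $E_u^+$. The complement of $E_u^+$ therefore has no infinite $*$-component. The last assertion of part 2 follows from Theorem \ref{thm1}, because $E_u^+\subset E_u$. \qed

\section{Proof of Theorem \ref{thm3}}

In this section $X$ denotes the field with the filter \eqref{pert}. It satisfies (B1) for every $(\xi_j)$, so the upper bound for $\theta(u)$ follows from Proposition \ref{upper}. For the remaining claims we first take probabilities with respect to $(\e_x)$ and $(\xi_j)$ jointly.

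Fix $0<a<1/(2\zeta)$ and an integer $m$ with $ma>2+\kappa$. Constants may depend on $a$, $m$ and $\eta$. We use the strips of width $m$ from Subsection \ref{grids}, and for $r\ge2m$ we put
\[
T=r^{b+1/\zeta-a},\qquad u(r)=r^{1/\zeta-2a}.
\]
Note that $T^{-\al}=r^{a\al-1-\kappa}$. We will show that
\begin{equation}\label{gridprob}
\PP\big(E_{u(r)}\text{ contains no $r$-grid}\big)\le C/r .
\end{equation}

Call $x$ a \emph{peak} if $|\e_x|>T$ and $|\e_{x'}|\le T/(2m)$ for all $x'\ne x$ with $\max_l|x_l-x'_l|<m$. The probability that one of the four sets $D_l^\pm(r)$ contains no peak is at most
\[
4\exp\big(-r^{1+\kappa}T^{-\al}/C\big)+Cr^{1+\kappa}T^{-2\al}\le4\exp(-r^{a\al}/C)+Cr^{-\g}\le C/r .
\]

Condition on the innovations, and suppose that each of the four sets contains a peak. Select one peak in each, and let $x$ be one of them. Let $k^1,\dots,k^m$ be distinct sites forming a $*$-path in the strip of $x$, and put $j^i=k^i-x$. Condition also on all $\xi_j$ with $j\notin\{j^1,\dots,j^m\}$. Then, with some constants $g_l$,
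\[
X_{k^l}=g_l+\sum_{i=1}^m\e_{x+k^l-k^i}\,d_i\,\xi_{j^i},\quad l=1,\dots,m,\qquad
d_i=\frac{\eta\,c_{j^i}}{\ln(3+j_1^i+j_2^i)} .
\]
By \eqref{strip} and (B3), $|d_i|\ge r^{-b}/(C\ln r)$. The matrix $(\e_{x+k^l-k^i})_{l,i}$ has $\e_x$ on the diagonal, and its other entries are at most $T/(2m)$ in modulus. By Gershgorin's theorem its eigenvalues have modulus at least $T/2$, so its determinant has modulus at least $(T/2)^m$. The conditional density of $(X_{k^1},\dots,X_{k^m})$ is therefore at most $(Cr^bT^{-1}\ln r)^m$. Consequently, the conditional probability that $|X_{k^l}|\le u(r)$ for all $l$ is at most
\[
\big(Cu(r)r^bT^{-1}\ln r\big)^m=(Cr^{-a}\ln r)^m .
\]

The four strips contain at most $Cr^{1+\kappa}$ such $*$-paths. By the choice of $m$, with conditional probability at least $1-C/r$ none of them lies in the complement of $E_{u(r)}$. A self-avoiding $*$-path between the long sides of a strip has at least $m$ sites, so in that case the complement contains no such crossing. Then $E_{u(r)}$ joins the short sides of each of the four strips. This proves \eqref{gridprob}.

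By the Borel--Cantelli lemma and Fubini's theorem, for almost every $(\xi_j)$ the following holds a.s.\ with respect to the innovations: for all large $i$ the set $E_{u(2^i)}$ contains a $2^i$-grid. We fix a sequence $(\xi_j)$ for which this is true for all rational $a\in(0,1/(2\zeta))$. Since $u(r)$ increases to infinity, (G) gives the assertions about $E_u$ and its complement for every $u$.

Finally, let $r=2^i$ with $i$ large. With probability at least $1/2$, the set $E_{u(r)}$ contains a $2^{i'}$-grid for every $i'\ge i$. Its infinite component then has at least $r^\kappa$ sites in $B(0,5r)$. By stationarity, $\theta(u(r))\ge1/(Cr)$. As $\theta$ is nonincreasing,
\[
\liminf_{u\to\infty}\frac{\ln\theta(u)}{\ln u}\ge-\frac1{1/\zeta-2a}.
\]
Letting $a\to0$ completes the proof. \qed

\end{document}
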